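# A Short Proof that SCHull Graphs Separate Generic Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical convex hull (SCHull) graph of Wang et al. (2025) represents a 3D point cloud with fewer than three edges per point. Their main theorem states that one layer of maximally expressive message passing on this graph separates all non-isomorphic generic point clouds. Its proof rests on Stoker's rigidity theorem for convex polyhedra. In this paper, we give a proof that uses no rigidity theorem. If the network confuses two clouds, then the first can be folded onto the second. Folding increases no distance, while the node attributes fix the sum of all squared distances, so every distance is preserved. The argument ignores the dihedral angles and needs only one of the two clouds to be generic.

## 1 Introduction

A graph neural network (GNN) sees a molecule only through the graph built on its atoms. A sparse graph makes message passing cheap, but it records few interatomic distances and may fail to determine the molecule's shape. Wang et al. (2025) address this problem by projecting the points onto a sphere about their center and taking the edges of the resulting convex hull. Each node carries its distance to the center, and each edge carries its length and a dihedral angle. Their Theorem 3.6 shows that a depth-one GNN can separate generic point clouds using these data. The theorem has since been used in multiscale protein learning (Wang et al., 2026).

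The original proof compares two convex polyhedra. It builds an isomorphism between their graphs, recovers their edge lengths, and invokes the theorem of Stoker (1968) to conclude that they are congruent. The passage from local measurements to global shape thus takes place inside a cited result. We show that the triangle inequality suffices for this passage, because the center of projection is the mean of the points.

### 1.1 Our Contributions

We prove Theorem 3.6 of Wang et al. (2025) from the definitions.

- The proof uses only linear algebra, the basic face structure of a convex polytope, and one count of transcendence degrees. It never examines the convex hull of the second cloud.
- The same argument proves more: the dihedral angles can be discarded, and the second cloud can be arbitrary.

### 1.2 Organization

Section 2 fixes the definitions and reviews earlier work. Section 3 states two lemmas and the theorem. Appendix A proves all three.

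## 2 Background and Some Related Works

**Point clouds.** A point cloud $(\mathcal V,\boldsymbol X)$ assigns a point $\boldsymbol x_i\in\mathbb R^3$ to each $i\in\mathcal V=\{1,\dots,m\}$. We write

$$
\overline{\boldsymbol x}=\frac1m\sum_i\boldsymbol x_i,\qquad \boldsymbol y_i=\boldsymbol x_i-\overline{\boldsymbol x},\qquad r_i=\|\boldsymbol y_i\|,\qquad d_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|,
$$

and call $r_i$ the *radius* of node $i$. Primes denote the same quantities for a second cloud. Expanding $d_{ij}^2=\|\boldsymbol y_i-\boldsymbol y_j\|^2$ and using $\sum_i\boldsymbol y_i=\boldsymbol 0$ gives the classical variance identity

$$
\sum_{i,j}d_{ij}^2=2m\sum_i r_i^2. \tag{1}
$$

Two clouds are *isomorphic* if, after relabeling, $\boldsymbol x_i'=\boldsymbol Q\boldsymbol x_i+\boldsymbol t$ for all $i$, with $\boldsymbol Q\in\mathrm O(3)$ and $\boldsymbol t\in\mathbb R^3$. Equivalently, after relabeling, $d'_{ij}=d_{ij}$ for all $i,j$. A cloud is *generic* if its $3m$ coordinates are algebraically independent over $\mathbb Q$.

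**SCHull graphs.** Suppose that the projections $\boldsymbol u_i=\boldsymbol y_i/r_i$ are defined and distinct. Since they lie on the unit sphere, all of them are vertices of $P=\mathrm{Conv}(\{\boldsymbol u_i\})$. The *SCHull graph* has an edge $(i,j)\in\mathcal E$ exactly when $[\boldsymbol u_i,\boldsymbol u_j]$ is an edge of $P$. Its attributed version $\mathcal G$ carries

$$
f_i=r_i\quad(i\in\mathcal V),\qquad e_{ij}=(d_{ij},\tau_{ij})\quad((i,j)\in\mathcal E), \tag{2}
$$

where $\tau_{ij}$ is the dihedral angle of $P$ at that edge. We identify each face of $P$ with the set of indices of its vertices.

**Message-passing GNNs.** Let $\mathcal N_i$ be the set of neighbors of $i$. A GNN of depth one computes

$$
f_i^{(1)}=\mathrm{UPD}\Big(f_i,\mathrm{AGG}\big(\{\!\!\{(f_i,f_j,e_{ij})\mid j\in\mathcal N_i\}\!\!\}\big)\Big),\qquad
F(\mathcal G)=\mathrm{Readout}\big(\{\!\!\{f_i^{(1)}\mid i\in\mathcal V\}\!\!\}\big).
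$$

It is *maximally expressive* if UPD, AGG and Readout are injective. Sverdlov & Dym (2024) recover a generic geometric graph from such an output by using its distinct edge lengths as labels, and Wang et al. (2025) follow them. We borrow this idea, with the radii as labels.

**Rigidity of coned polytopes.** The closest geometric result is due to Winter (2024, Theorem 4.7). It implies that two combinatorially equivalent convex polytopes, each with the origin in its interior, are congruent if their edge lengths and vertex–origin distances agree. This could replace Stoker's theorem in the original proof, and would already remove the dihedral angles when both clouds are generic. However, it depends on the spectral theory of the Izmestiev matrix, as does the recent short proof of Stoker's conjecture by Gortler et al. (2026). Connelly & Zhang (2025) obtain a related rigidity result for certain inscribed polytopes from the spherical isoperimetric inequality. We use none of these theorems. Our last step, which turns inequalities between distances into equalities through the variance identity, is the one Winter (2024, Theorem 2.1) uses for simplices.

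**Foldings.** Continuous piecewise isometries are known as *foldings*, and it is classical that they do not increase distances (Robertson, 1977; Lawrence & Spingarn, 1989). We include the one-line proof. Our contribution is to observe that the SCHull attributes define a folding, which equation (1) then forces to preserve all distances in the cloud.

## 3 Main Results

### 3.1 SCHull Graphs of Generic Point Clouds

The first lemma collects everything that we need from genericity.

**Lemma 3.1.** *A generic point cloud with $m\ge3$ has positive, pairwise distinct radii and pairwise distinct projections. If $m\ge4$, then $\boldsymbol 0$ is interior to $P$ and every facet of $P$ is a triangle.*

### 3.2 Rigidity of SCHull Graphs via Folding

The cones from the origin over these triangles fill $\mathbb R^3$, and three radii and three edge lengths fix the shape of each cone. A second cloud with the same measurements therefore arises by moving each cone rigidly while keeping neighboring cones attached. This is a folding, and it leads to the following lemma.

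**Lemma 3.2.** *Let $(\mathcal V,\boldsymbol X)$ have well-defined, distinct projections, with $\boldsymbol 0$ interior to $P$ and every facet of $P$ a triangle. Let $(\mathcal V,\boldsymbol X')$ be any point cloud with $r_i'=r_i$ for all $i\in\mathcal V$ and $d'_{ij}=d_{ij}$ for all $(i,j)\in\mathcal E$. Then $d'_{ij}=d_{ij}$ for all $i,j\in\mathcal V$.*

### 3.3 Separation Power of GNNs on SCHull Graphs

Since the radii are distinct, each message identifies its sender. One round of message passing thus supplies the measurements required by Lemma 3.2.

**Theorem 3.3.** *Let $\mathcal G$ and $\mathcal G'$ be the attributed SCHull graphs of two non-isomorphic point clouds, the first of which is generic. Then $F(\mathcal G)\ne F(\mathcal G')$ for every maximally expressive GNN $F$ of depth one. This remains true if the angles $\tau_{ij}$ are deleted from equation (2).*

The case of two generic clouds, with the angles retained, is Theorem 3.6 of Wang et al. (2025).

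*Remark* 3.4. The proof assumes nothing about the edge set of $\mathcal G'$. Any convention for defining the SCHull graph of a degenerate second cloud is therefore allowed.

*Remark* 3.5. The proofs apply in $\mathbb R^n$ for $n\ge2$ and $m\ge n+1$, with simplices in place of triangles. The count in equation (3) below becomes $n|S|\le n+(n-1)|S|$. Taking $n=2$ recovers the planar result that Wang et al. (2025, Theorem E.1) prove separately.

## 4 Concluding Remarks

The separation power of SCHull graphs follows from two features of the construction: the graph triangulates the directions around the center, and that center is the mean of the cloud. The first gives an upper bound on every distance, and the second makes every bound tight. Our argument uses the radii throughout, so it does not address the variant without node attributes (Wang et al., 2025, Theorem F.1). Nor does it cover pairs of symmetric clouds with repeated radii, for which the experiments of Wang et al. indicate that dihedral angles can help.

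## A Missing Proofs

**Lemma 3.1.** *A generic point cloud with $m\ge3$ has positive, pairwise distinct radii and pairwise distinct projections. If $m\ge4$, then $\boldsymbol 0$ is interior to $P$ and every facet of $P$ is a triangle.*

*Proof of Lemma 3.1.* For each $k$, the map $\boldsymbol X\mapsto(\overline{\boldsymbol x},(\boldsymbol y_i)_{i\ne k})$ is an invertible linear map with rational coefficients. Hence any $m-1$ of the vectors $\boldsymbol y_i$ have algebraically independent coordinates. In particular, for $i\ne j$ we have $r_i^2\ne r_j^2$, and $\boldsymbol y_i,\boldsymbol y_j$ are linearly independent. This proves the first claim.

Let $m\ge4$, so that $\boldsymbol y_1,\boldsymbol y_2,\boldsymbol y_3$ form a basis. If $\boldsymbol 0$ were not interior to $P$, some $\boldsymbol v\ne\boldsymbol 0$ would satisfy $\langle\boldsymbol v,\boldsymbol y_i\rangle\ge0$ for all $i$. These numbers sum to zero, so they would all vanish, forcing $\boldsymbol v=\boldsymbol 0$.

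A facet $S\subsetneq\mathcal V$ therefore lies in a plane $\langle\boldsymbol w,\cdot\rangle=1$. For $i\in S$, the vector $\boldsymbol y_i$ is then a zero of the polynomial $\|\boldsymbol y\|^2-\langle\boldsymbol w,\boldsymbol y\rangle^2$. This polynomial is nonzero, being positive at every nonzero $\boldsymbol y\perp\boldsymbol w$. So the coordinates of each such $\boldsymbol y_i$ have transcendence degree at most $2$ over $\mathbb Q(\boldsymbol w)$, and

$$
3|S|=\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\boldsymbol y_i:i\in S)\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\boldsymbol w,\boldsymbol y_i:i\in S)\le3+2|S|. \tag{3}
$$

Thus $|S|\le3$. $\square$

**Lemma 3.2.** *Let $(\mathcal V,\boldsymbol X)$ have well-defined, distinct projections, with $\boldsymbol 0$ interior to $P$ and every facet of $P$ a triangle. Let $(\mathcal V,\boldsymbol X')$ be any point cloud with $r_i'=r_i$ for all $i\in\mathcal V$ and $d'_{ij}=d_{ij}$ for all $(i,j)\in\mathcal E$. Then $d'_{ij}=d_{ij}$ for all $i,j\in\mathcal V$.*

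*Proof of Lemma 3.2.* For a facet $S$, the three vectors $(\boldsymbol y_i)_{i\in S}$ form a basis, since the plane of $S$ misses the origin. Let $\boldsymbol Q_S$ be the linear map sending $\boldsymbol y_i$ to $\boldsymbol y_i'$ for $i\in S$. Any two vertices of a triangle are adjacent, so

$$
2\langle\boldsymbol y_i,\boldsymbol y_j\rangle=r_i^2+r_j^2-d_{ij}^2=2\langle\boldsymbol y'_i,\boldsymbol y'_j\rangle\qquad(i,j\in S).
$$

Hence $\boldsymbol Q_S$ is orthogonal.

Every ray from the origin meets $\partial P$ exactly once. Consequently, the cones $C_S=\{\sum_{i\in S}a_i\boldsymbol y_i\mid a_i\ge0\}$ cover $\mathbb R^3$, and $C_S\cap C_T$ is the cone generated by the $\boldsymbol y_i$ with $i\in S\cap T$ (it is $\{\boldsymbol 0\}$ if there are none). The maps $\boldsymbol Q_S$ and $\boldsymbol Q_T$ agree on these generators. So there is a map $\Phi:\mathbb R^3\to\mathbb R^3$ equal to $\boldsymbol Q_S$ on each $C_S$, and $\Phi(\boldsymbol y_i)=\boldsymbol y_i'$ for all $i$.

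Fix any $i,j\in\mathcal V$. The cones are closed, convex and finite in number. We can therefore cut the segment $[\boldsymbol y_i,\boldsymbol y_j]$ at successive points $\boldsymbol y_i=\boldsymbol z_0,\dots,\boldsymbol z_N=\boldsymbol y_j$ so that each piece lies in a single cone. Then

$$
d'_{ij}\le\sum_{k=1}^N\|\Phi(\boldsymbol z_k)-\Phi(\boldsymbol z_{k-1})\|=\sum_{k=1}^N\|\boldsymbol z_k-\boldsymbol z_{k-1}\|=d_{ij}. \tag{4}
$$

The two clouds have the same radii, so equation (1) gives $\sum_{i,j}(d'_{ij})^2=\sum_{i,j}d_{ij}^2$. Equality must therefore hold in (4) for every pair. $\square$

**Theorem 3.3.** *Let $\mathcal G$ and $\mathcal G'$ be the attributed SCHull graphs of two non-isomorphic point clouds, the first of which is generic. Then $F(\mathcal G)\ne F(\mathcal G')$ for every maximally expressive GNN $F$ of depth one. This remains true if the angles $\tau_{ij}$ are deleted from equation (2).*

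*Proof of Theorem 3.3.* Suppose that $F(\mathcal G)=F(\mathcal G')$. Since Readout is injective, the clouds have the same size $m$, and we can relabel the second so that corresponding nodes have equal updated features. Since UPD and AGG are injective, every node $i$ satisfies

$$
r_i=r_i'\qquad\text{and}\qquad\{\!\!\{(r_j,d_{ij})\mid j\in\mathcal N_i\}\!\!\}=\{\!\!\{(r'_k,d'_{ik})\mid k\in\mathcal N'_i\}\!\!\}. \tag{5}
$$

If $m\le2$, the radii already determine the cloud up to isomorphism, so let $m\ge3$. For $(i,j)\in\mathcal E$, equation (5) gives a node $k$ with $r_j=r'_k=r_k$ and $d_{ij}=d'_{ik}$. The radii are distinct by Lemma 3.1, so $k=j$. Thus $d'_{ij}=d_{ij}$ on $\mathcal E$.

If $m=3$, then $P$ is a triangle and $\mathcal E$ contains every pair. If $m\ge4$, Lemmas 3.1 and 3.2 extend the equality to every pair. In either case the clouds are isomorphic, a contradiction. $\square$
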